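# Noise Reverses the Ranking of Gradients in Unrolled Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled sparse coding networks learn a dictionary by backpropagating either the lasso loss or the least-squares reconstruction loss. Tolooshams and Ba argued that the second choice gives the more accurate dictionary on noiseless data, and conjectured that this ranking survives noise. We disprove the conjecture by computing both errors, with their leading constants, for incoherent dictionaries under Gaussian noise, at infinite depth and sample size. With $p$ atoms, $s$-sparse codes and noise level $\sigma$, the ranking flips sharply at a threshold $\lambda\sim\sigma\sqrt{2\log(p/s)}$. Below it, the least-squares gradient is worse by a factor that reaches $2\log(p/s)$. For fixed $s$, it is worse by an unbounded factor even at the universal threshold, where the encoder finds the exact support with probability tending to one. We also determine the smallest error that each gradient attains over the range of thresholds we analyze. Finally, we show that a clean or recorrupted training target restores the conjectured ranking.

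## 1 Introduction

We study the recovery of a dictionary $D^*\in\mathbb R^{m\times p}$ from noisy sparse combinations of its atoms,
$$x=D^*z^*+\sigma\xi,\qquad \xi\sim N(0,I_m),\tag{1}$$
where $z^*$ has $s$ non-zero entries. Given an estimate $D$, sparse coding solves the lasso
$$\hat z=\arg\min_z\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1.\tag{2}$$
An unrolled network approximates $\hat z$ by $T$ iterations of ISTA, decodes with $D$, and learns $D$ by backpropagation.

In their framework PUDLE, Tolooshams & Ba (2022) compare three gradients. One differentiates only the decoder, and another backpropagates the lasso loss through the whole network. These two have the same limit $g^{\rm lasso}$ as $T\to\infty$. The third backpropagates only the reconstruction loss, and we call its limit $g^{\rm ls}$. For $\sigma=0$, their Theorem 4.10 bounds the error of $g^{\rm ls}$ by one term fewer than that of $g^{\rm lasso}$. They conclude that, at a given $\lambda$, $g^{\rm ls}$ leads to a smaller neighbourhood of $D^*$, and they remove the remaining bias by letting $\lambda$ decay. Their Appendix B conjectures that the comparison remains true with noise.

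Upper bounds cannot decide such a comparison. Nor can an analysis that conditions on support recovery, because rare false positives turn out to determine the answer. We compute their effect. Our contributions are:

- **Exact bias under noise.** We locate the dictionary learned by each gradient, up to a polynomially small relative error (Theorems 4.2 and 4.3). This gives a matching lower bound on the error of every stationary point.
- **Reversal of the ranking.** We find the threshold at which the ranking flips, the shape of the transition, and the largest ratio of the two errors (Theorem 4.4). Random dictionaries are counterexamples to the conjecture.
- **Noise floors.** Over our range of thresholds, the least error is of order $\sigma\frac sp\sqrt{\log p}$ for $g^{\rm lasso}$ and $\sigma^2\frac sp\log p$ for $g^{\rm ls}$ (Theorem 4.5). Thus $g^{\rm ls}$ can still win, but only at a larger threshold.
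- **Restoring the ranking.** With a denoising target, the leading effect of false positives cancels (Theorem 5.1). If $\sigma$ is known, this requires no clean data.

## 2 Related Works

Ablin et al. (2020) and Malézieux et al. (2022) study how well unrolled gradients approximate the gradient of the inner optimal value. They do not quantify the distance from the learned dictionary to $D^*$. Arora et al. (2015) and Rambhatla et al. (2019) bound or remove the bias of hand-designed updates.

The closest result with noise is that of Gribonval et al. (2015). They show that the lasso objective has a local minimum within $O(\lambda)$ of $D^*$ when the noise is bounded and small enough to preserve the support. Our Lemma A.8 follows their method of computing with the true signs. Schnass (2014) relates the bias of the K-SVD criterion to non-tightness of the frame. Schnass (2015) treats sub-Gaussian noise for a different criterion and obtains much smaller errors, so our floors belong to the gradients rather than to the estimation problem. We know of no earlier matching lower bound, or ranking of the two gradients, under noise.

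We use several known tools: implicit differentiation of the lasso (Mairal et al., 2012), the primal–dual witness (Wainwright, 2009), Gaussian integration by parts (Stein, 1981), and conditioning on the noise orthogonal to one direction (as in Lee et al., 2016). The quantity $2\tau\phi(\tau)$ below also appears as the search degrees of freedom of a null coordinate in Tibshirani (2015). Recorruption is due to Pang et al. (2021), and Janjušević et al. (2022) train unrolled dictionaries with Stein's risk estimate.

## 3 Preliminaries

Fix $K\ge1$ and $\varepsilon\in(0,1/10)$. All statements are for large $p$, uniformly over the objects satisfying the assumptions below. The first two are versions of the assumptions of Tolooshams & Ba (2022).

**Assumption 3.1 (Code distribution).** The code is independent of $\xi$, and its support $S$ is a uniformly random $s$-subset of $\{1,\dots,p\}$. Given $S$, the non-zero entries are i.i.d. and symmetric, with variance $1$ and magnitude in $[1/K,K]$. Their mean magnitude is $\kappa$.

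**Assumption 3.2 (Generating dictionary).** We have $m\le p$ and $\|D^*\|_2\le K$. The columns have unit norm, and $|\langle d_i^*,d_j^*\rangle|\le K\log p/\sqrt p$ for $i\ne j$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$\tau=\lambda/\sigma,\qquad q=2\bar\Phi(\tau),\qquad \theta=\frac{s-1}{p-1},\qquad k=s+pq.$$
To leading order, $q$ is the false positive rate and $k$ is the mean number of selected atoms.

**Assumption 3.3 (Admissible threshold).**
$$\sigma\ge p^{-K},\qquad \tau^2\le 9K\log p,\qquad k\le p^{1/2-\varepsilon},\qquad \sigma k^2/s\le p^{-\varepsilon}.$$

**Assumption 3.4 (Lasso uniqueness).** Gradients are evaluated at dictionaries with unit-norm columns in general position.

General position holds for almost every dictionary, and it makes the solution of (2) unique, with independent active columns, for all $x$ and $\lambda>0$ (Tibshirani, 2013, Lemma 3).

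As $T\to\infty$, the code and Jacobian of ISTA converge to those of $\hat z$ for almost every $x$ (see Malézieux et al., 2022, Theorem 2.4). We therefore define $g^{\rm lasso}$, $g^{\rm ls}$ and $g^{\rm den}$ as the expected total derivatives in $D$ of, respectively,
$$\tfrac12\|x-D\hat z\|^2+\lambda\|\hat z\|_1,\qquad \tfrac12\|x-D\hat z\|^2,\qquad \tfrac12\|D^*z^*-D\hat z\|^2 .$$

**Lemma 3.1 (Gradients at infinite depth).** *Let $r=x-D\hat z$ and $\Gamma=-r\hat z^{\mathsf T}$. With derivatives taken at fixed $(z^*,\xi)$,*
$$g^{\rm lasso}=\mathbb E\,\Gamma,\qquad g^{\rm ls}=\mathbb E\,(1-\lambda\partial_\lambda)\Gamma,\qquad g^{\rm den}=\mathbb E\,(1-\lambda\partial_\lambda-\sigma\partial_\sigma)\Gamma .$$

We measure the error by $\delta=\delta(D)=\max_i\|d_i-d_i^*\|$ and write $P_i^\perp=I-d_id_i^{\mathsf T}$. The bias will point along
$$B_i^*=(I-d_i^*d_i^{*\mathsf T})D^*D^{*\mathsf T}d_i^*,\qquad B_{\max}=\max_i\|B_i^*\|\le K^2 .$$
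This is the tangential gradient at $D^*$ of the frame potential $\frac14\|D^{\mathsf T}D\|_F^2$. It vanishes for tight frames, but not for typical dictionaries.

**Lemma 3.2 (Random dictionaries).** *Let $m\le p=O(m)$, and let the columns of $D^*$ be independent and uniform on the sphere. With probability tending to one, Assumption 3.2 holds for a suitable $K$, and $B_{\max}\ge1/2$.*

## 4 Unrolled Dictionary Learning under Noise

By Lemma 3.1, $g^{\rm ls}$ is the linear extrapolation of $g^{\rm lasso}$ to $\lambda=0$. This cancels a bias proportional to $\lambda$. It magnifies a bias that varies quickly with $\lambda$, as the Gaussian tail $q$ does.

### 4.1 Forward pass

Let $\check z=\hat z-\lambda\partial_\lambda\hat z$, which is the least-squares refit on the selected atoms. The notation $\tilde O$ hides powers of $\log p$.

**Theorem 4.1 (Leakage into false positives).** *Suppose Assumptions 3.1–3.4 hold and $\delta\le\lambda/\sqrt p$. There is a weight $\chi(\xi)\in[0,1]$, equal to $1$ except with superpolynomially small probability, such that for $i\in S$ and $j\notin S$,*
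$$\mathbb E[\chi\,\hat z_jz_i^*\mid S]=\kappa\lambda\, q\,\langle d_j,d_i\rangle+\tilde O\big(q(\delta+\lambda k/p)\big),$$
$$\mathbb E[\chi\,\check z_jz_i^*\mid S]=\kappa\lambda\,2\tau\phi(\tau)\,\langle d_j,d_i\rangle+\tilde O\big(q(\delta+\lambda k/p)\big).$$

Shrinkage of a positive coefficient leaves $\lambda d_i$ in the residual, which shifts the input of atom $j$ by $\lambda\langle d_j,d_i\rangle$. The lasso coefficient follows this shift when $j$ is already active, an event of probability about $q$. The refit instead jumps by about $\lambda$ when $j$ becomes active. Its mean response is larger by the factor $2\tau\phi(\tau)/q\sim\tau^2$.

### 4.2 Backward pass

**Gradient bias.** Define
$$\beta^{\rm lasso}=\kappa\lambda(\theta+q),\qquad \beta^{\rm ls}=2\kappa\lambda\tau\phi(\tau)+2\lambda^2\theta.\tag{3}$$
In the next two theorems, $(g,\beta)$ is either $(g^{\rm lasso},\beta^{\rm lasso})$ or $(g^{\rm ls},\beta^{\rm ls})$.

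**Theorem 4.2 (Expansion of the gradients).** *Suppose Assumptions 3.1–3.4 hold and $\delta\le\lambda/\sqrt p$. For every column $i$,*
$$\Big\|\frac ps P_i^\perp g_i-(d_i-d_i^*)-\beta B_i^*\Big\|\le p^{-\varepsilon/2}(\delta+\beta).$$

**Dictionary learning.** A training step replaces each $d_i$ by $d_i-\eta P_i^\perp g_i$ and normalizes it, where $\eta s/p\in[1/K,1]$. We allow an additional perturbation of size $e^{-p}$, so that general position can always be maintained. A dictionary is *stationary* if $P_i^\perp g_i=0$ for all $i$.

**Theorem 4.3 (The learned dictionary).** *Suppose Assumptions 3.1–3.4 hold. If $\delta(D^{(0)})\le\lambda/(2\sqrt p)$, the iterates satisfy*
$$\limsup_{l\to\infty}\ \max_i\|d_i^{(l)}-d_i^*+\beta B_i^*\|=O(p^{-\varepsilon/2}\beta).$$
*Moreover, every stationary dictionary, wherever it lies, has $\delta\ge\beta\,(B_{\max}-O(p^{-\varepsilon/2}))$.*

Training thus drifts to this error even when it starts at the truth. The gradients are equivariant under permutations and sign flips of the atoms, so the lower bound also holds for the best matching of atoms.

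**Ranking of the gradients.** For the rest of this section, assume in addition that
$$B_{\max}\ge1/K,\qquad 2\le s\le p^{1/2-3\varepsilon},\qquad p^{-K}\le\sigma\le p^{-4\varepsilon}/s.\tag{4}$$
When $s\le p^{1/3-3\varepsilon}$, this includes every constant signal-to-noise ratio $s/(m\sigma^2)$. Put $\ell=\log(1/\theta)$. Since $q\le e^{-\tau^2/2}$, every threshold with
$$2\ell-\varepsilon\log p\le\tau^2\le9K\log p$$
is admissible. Let $\mathcal E=\limsup_l\delta(D^{(l)})$ be the final error in Theorem 4.3, so that $\mathcal E=(1+o(1))\beta B_{\max}$.

**Theorem 4.4 (Reversal of the ranking).** *Let $R=\mathcal E^{\rm ls}/\mathcal E^{\rm lasso}$. Uniformly over admissible thresholds,*
$$R=(1+o(1))\,\frac{\tau^2q+2\lambda\theta/\kappa}{q+\theta}.\tag{5}$$
*In particular, with $\tau_c^2=2\ell+\log(4\ell/\pi)$:*

1. *For fixed $t\in\mathbb R$, $R\to e^{-t/2}$ at $\tau^2=\tau_c^2+t$. All smaller admissible thresholds have $R\ge e^{-t/2}-o(1)$, and all larger ones have $R\le e^{-t/2}+o(1)$.*
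2. *The supremum of $R$ over admissible thresholds is $(2+o(1))\ell$.*
3. *For fixed $s$ and $\lambda=\sigma\sqrt{2\log p}$, the encoder recovers the signed support of a sample with probability $1-o(1)$, and yet*
$$R=(1+o(1))\,\frac{2}{s-1}\sqrt{\frac{\log p}{\pi}}\longrightarrow\infty .$$

Together with Lemma 3.2, this disproves the conjecture. The threshold in part 3 is the standard choice for basis pursuit denoising (Chen et al., 2001).

The fraction $q/(q+\theta)$ is the share of false positives among the atoms selected alongside a given true atom. By (5), $g^{\rm ls}$ loses once this share exceeds about $\sigma^2/\lambda^2$. Furthermore, $\partial_\lambda\beta^{\rm lasso}=\kappa(\theta+q-2\tau\phi(\tau))$ vanishes at $\tau^2=\tau_c^2+o(1)$. Hence, at the threshold that minimizes $\beta^{\rm lasso}$, changing the loss gains nothing to leading order.

**Limits of decreasing the threshold.** Without noise, the bias vanishes with $\lambda$. With noise, it reaches a floor and rises again.

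**Theorem 4.5 (Noise floors).** *With infima taken over admissible thresholds,*
$$\inf_\lambda\mathcal E^{\rm lasso}=(1+o(1))\,\kappa B_{\max}\,\sigma\theta\sqrt{2\log\frac1\theta},\qquad \inf_\lambda\mathcal E^{\rm ls}=(4+o(1))\,B_{\max}\,\sigma^2\theta\log\frac1{\sigma\theta}.$$

The second floor is reached at $\tau^2\sim2\log(1/(\sigma\theta))$. Lowering $\tau$ from there to $\tau_c$ changes $\lambda$ by a bounded factor, but multiplies $\mathcal E^{\rm ls}$ by a factor of order $1/(\sigma\sqrt{\log p})$.

## 5 Denoising Targets

The terms $\kappa\lambda\theta$ and $\kappa\lambda q$ are both homogeneous of degree one in $(\lambda,\sigma)$. The operator defining $g^{\rm den}$ in Lemma 3.1 annihilates such terms. The next theorem shows that the remainders do not spoil this cancellation.

**Theorem 5.1 (Denoising restores the ranking).** *Under the hypotheses of Theorem 4.3, training with $g^{\rm den}$ gives*
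$$\limsup_{l\to\infty}\ \max_i\|d_i^{(l)}-d_i^*+2\lambda^2\theta B_i^*\|=O(p^{-\varepsilon/2}\beta^{\rm ls}).$$
*Under (4), $\mathcal E^{\rm den}\le p^{-\varepsilon/3}\mathcal E^{\rm lasso}$ at every admissible threshold.*

Clean data can be avoided by the recorruption of Pang et al. (2021). Draw an independent standard Gaussian $\xi'$, encode $x+\sigma\xi'$, and use the target $x-\sigma\xi'$. The noise in the target is centred and independent of the input, and the gradient is affine in the target. The expected gradient is therefore exactly $g^{\rm den}$ at noise level $\sqrt2\sigma$.

## 6 Conclusions

Backpropagating the reconstruction loss removes the first-order bias caused by true atoms and multiplies the bias caused by false positives by $(\lambda/\sigma)^2$. The ranking proposed by Tolooshams and Ba consequently holds above an explicit threshold and fails below it. To benefit from the reconstruction loss on noisy data, one can raise the threshold or use a target whose noise is independent of the input.

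## A Appendix - proofs

### A.1 Notation

Put
$$L=\log p,\quad \nu=p^{-1/2},\quad \bar s=s/p,\quad \bar k=k/p,\quad \rho=k\nu,\quad \rho'=\sigma k^2/s .$$
Then $\rho,\rho'\le p^{-\varepsilon}$ and $\tau\to\infty$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $\|X\|$ is at most $Y$ times a fixed power of $L$. Thus $\tau\lesssim1$, $\lambda k\lesssim\rho'$ and $q\sqrt p\le\rho$.

A quantity is *negligible* if it is $O(p^{-n})$ for every $n$. Since $\sigma,q\ge p^{-O(1)}$, our final error bounds absorb negligible terms, and we drop them.

Let $H=D-D^*$, with columns $h_j$, and set
$$G=D^{\mathsf T}D,\qquad \zeta=D^{\mathsf T}\xi,\qquad w=x-Dz^*=\sigma\xi-Hz^*.$$
Write $A=\operatorname{supp}\hat z$, $\omega=\operatorname{sign}\hat z$ and $\omega^*=\operatorname{sign}z^*$. For an index set $U$, let $M_U$ be $G_{UU}^{-1}$ padded with zeros, and let $P_U=DM_UD^{\mathsf T}=I-P_U^\perp$.

In the estimates below, $\delta\le\lambda\nu$. Hence $\|H\|_2\le\lambda$, $\|D\|_2\le K+1$, $\|Hz^*\|\le Ks\delta\le K\lambda\rho$, and $|G_{jl}|\lesssim\nu$ for $j\ne l$. Also
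$$B_i:=P_i^\perp DD^{\mathsf T}d_i=P_i^\perp\sum_{j\ne i}G_{ji}d_j=B_i^*+O(\lambda).$$
We pass from entries to columns by
$$\|P_i^\perp Dv\|\le(K+1)\sqrt p\,\max_{j\ne i}|v_j|.\tag{6}$$

### A.2 Basic definitions and lemmas

**Proof of Lemma 3.1.** By general position, the inactive optimality constraints are strict for almost every $x$. There $A$ and $\omega$ are locally constant, and
$$D_A^{\mathsf T}r=\lambda\omega_A,\qquad \hat z=M_A(D^{\mathsf T}x-\lambda\omega).$$
The first formula holds because the lasso objective is stationary in $\hat z_A$. Differentiating the optimality condition gives
$$\mathrm d(D\hat z)=P_A^\perp(\mathrm dD)\hat z+DM_A(\mathrm dD)^{\mathsf T}r .$$
Hence the gradient of $\frac12\|y-D\hat z\|^2$, for a target $y$, is
$$-P_A^\perp u\,\hat z^{\mathsf T}-r\,(M_AD^{\mathsf T}u)^{\mathsf T},\qquad u=y-D\hat z.\tag{7}$$
Take $u=r$ or $u=r-\sigma\xi$, and use
$$P_A^\perp r=r-\lambda\partial_\lambda r,\quad M_AD^{\mathsf T}r=-\lambda\partial_\lambda\hat z,\quad P_A^\perp\xi=\partial_\sigma r,\quad M_AD^{\mathsf T}\xi=\partial_\sigma\hat z.\qquad\blacksquare$$

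**Proof of Lemma 3.2.** The norm and coherence bounds are standard. Given $d_1^*$, the vector $B_1^*$ is a sum of $p-1$ i.i.d. centred vectors, isotropic in $(d_1^*)^\perp$. Their norms have second moment $\frac{m-1}{m(m+2)}$ and fourth moment $O(m^{-2})$. So $\|B_1^*\|^2$ has mean $(1+o(1))p/m$ and variance $O(p/m^2+p^2/m^3)=o(1)$. ∎

**Lemma A.1 (Gram submatrices).** *If $|U|\lesssim k$, then $M_U$ differs from the identity on $U$ by $\tilde O(\rho)$ in the $\ell_\infty$ and $\ell_2$ operator norms. For distinct $j,l\in U$,*
$$(M_U)_{jl}=-G_{jl}+\tilde O(\rho\nu),\qquad (M_U^2)_{jl}=-2G_{jl}+\tilde O(\rho\nu).$$

*Proof.* The symmetric matrix $G_{UU}-I$ has entries $\tilde O(\nu)$ and absolute row sums $\tilde O(\rho)$. Expand the inverse and its square in Neumann series. ∎

**Lemma A.2 (Gaussian estimates).**

(a) *We have $q=(1+o(1))2\phi(\tau)/\tau$. For $|t|\le2/\tau$, replacing $\tau$ by $\tau+t$ multiplies $\phi$ and $\bar\Phi$ by $e^{O(\tau|t|)}$.*

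(b) *A centred Gaussian vector of dimension $n\le2$ with covariance $I+\tilde O(\nu)$ has density $1+\tilde O(\nu)$ times the standard density on $[-3L,3L]^n$.*

*Proof.* Part (a) follows from Mills' ratio, which also shows that both logarithmic derivatives are $O(\tau)$. Part (b) follows from the formula for the density. ∎

Define the candidate set
$$C=S\cup\{j:|\zeta_j|\ge\tau-1/\tau\}.$$
An index lies in $C$ with probability $O(\bar k)$, and in $C\setminus S$ with probability $O(q)$. For $n=2,3$, define the sets of typical noise
$$\mathcal T_n=\Big\{\xi:\ \|\zeta\|_\infty\le nL,\quad \#\{j:|\zeta_j|\ge\tau-\tfrac1{n\tau}\}\le nkL^4\Big\}.$$
Moving $\xi\in\mathcal T_2$ along $d_j$, to any point with $|\zeta_j|\le2L$, changes the other coordinates of $\zeta$ by $\tilde O(\nu)$. The new point therefore lies in $\mathcal T_3$.

**Lemma A.3 (Cutoff).** *There is an $O(1)$-Lipschitz function $\chi(\xi)\in[0,1]$ that vanishes outside $\mathcal T_2$ and equals $1$ outside an event of negligible probability.*

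*Proof.* Let $F$ be the Euclidean distance from $\zeta$ to $[-\tau+1/\tau,\tau-1/\tau]^p$. It is $(K+1)$-Lipschitz in $\xi$, and $\mathbb EF^2=O(pq)$. By Gaussian concentration and a union bound,
$$Z=\max\{F/(L\sqrt k),\ \|\zeta\|_\infty/L\}$$
exceeds $1$ with negligible probability. Take $\chi=\min\{1,(2-Z)_+\}$. If $Z\le2$, at most $4\tau^2F^2\le2kL^4$ coordinates have $|\zeta_j|\ge\tau-1/(2\tau)$. ∎

Outside $\mathcal T_2$, the matrix $M_A$ in (7) can be arbitrarily large. The next lemma shows that this does not affect the expected gradients.

**Lemma A.4 (Atypical noise).** *Inserting $\chi$ into the three expectations of Lemma 3.1 changes them negligibly.*

*Proof.* Comparing $\hat z$ with $0$ in (2) gives $\|r\|\le\|x\|$ and $\|\hat z\|_1\le\|x\|^2/(2\lambda)$. Thus $\|\Gamma\|_F\le\|x\|^3/(2\lambda)$, and $\mathbb E[(1-\chi)\Gamma]$ is negligible by Cauchy–Schwarz.

The function $\Gamma$ is continuous, piecewise quadratic and homogeneous of degree two in $(x,\lambda)$. Hence
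$$\lambda\partial_\lambda\Gamma=2\Gamma-(x/\sigma)\cdot\nabla_\xi\Gamma,\qquad \sigma\partial_\sigma\Gamma=\xi\cdot\nabla_\xi\Gamma .$$
For $v=x/\sigma$ or $v=\xi$, Gaussian integration by parts gives
$$\mathbb E[(1-\chi)\,v\cdot\nabla_\xi\Gamma]=\mathbb E\big[\Gamma\,\{(1-\chi)(v\cdot\xi-m)+v\cdot\nabla\chi\}\big].$$
The last integrand has second moment $p^{O(1)}$ and vanishes outside an event of negligible probability. ∎

### A.3 Forward pass proof details

Define the refit error, the shrinkage and their difference by
$$b=M_AD^{\mathsf T}w,\qquad c=\lambda M_A\omega,\qquad e=b-c .$$
If $S\subset A$, then $b=\check z-z^*$ and $e=\hat z-z^*$. The interference at atom $j$ is
$$f_j=\langle d_j,Hz^*\rangle+\sum_{l\ne j}G_{jl}e_l .$$

**Lemma A.5 (Structure of the code).** *For $\xi\in\mathcal T_3$, we have $S\subset A\subset C$, $|A|\lesssim k$ and $\omega_S=\omega_S^*$. All entries of $b,c,e$ are $\tilde O(\lambda)$, and $\|f\|_\infty\lesssim\lambda\rho$. With $\mathcal P_\lambda$ denoting soft thresholding,*
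$$e_j=\sigma\zeta_j-f_j-\lambda\omega_j^*\quad(j\in S),\qquad e_j=\mathcal P_\lambda(\sigma\zeta_j-f_j)\quad(j\notin S),\tag{8}$$
$$b_j=\sigma\zeta_j+\tilde O(\lambda\rho),\qquad c_j=\lambda\omega_j+\tilde O(\lambda\rho)\qquad(j\in A).\tag{9}$$
*The same holds for every threshold in $[\lambda,(1+\nu)\lambda]$, with $C$ and $\mathcal T_3$ unchanged.*

*Proof.* Solve the lasso restricted to $U=S\cup\{j:|\zeta_j|\ge\tau-1/(3\tau)\}$. Its error is $M_U(D^{\mathsf T}w-\lambda v)$ for some $\|v\|_\infty\le1$. By Lemma A.1, its entries are $\tilde O(\lambda)=o(1)$. So the signs on $S$ are correct, and the interference is $\tilde O(\lambda\rho)$.

For $j\notin U$, the residual correlation satisfies
$$|\sigma\zeta_j-f_j|\le\lambda-\sigma/(3\tau)+\tilde O(\lambda\rho)<\lambda .$$
The restricted solution is therefore $\hat z$. Equations (8) are its optimality conditions, and (9) follows from Lemma A.1. The argument is unchanged for the larger thresholds. ∎

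For $j\notin S$, let $\Omega_j$ be the event that the line $\xi+\mathbb Rd_j$ meets $\mathcal T_2$. It contains $\mathcal T_2$ and depends only on $P_j^\perp\xi$, which is independent of $\zeta_j$. We consider two perturbations that keep $\xi$ fixed, and mark perturbed quantities with a prime:

- **(F)** Flip a positive entry $z_i^*$ to $-z_i^*$. In this case set $t=\nu$.
- **(T)** Raise the threshold to $(1+t)\lambda$, where $0<t\le\nu$.

**Lemma A.6 (Entry points).** *Fix $z^*$, $j\notin S$, and a value of $P_j^\perp\xi$ for which $\Omega_j$ holds. There are numbers $a_j^\pm=\pm\tau+\tilde O(\rho)$ such that, for all $\zeta_j\in\mathbb R$,*
$$\hat z_j=\sigma(\zeta_j-a_j^+)_+-\sigma(a_j^--\zeta_j)_+ .\tag{10}$$
*Either perturbation moves $a_j^\pm$ by $\tilde O(t)$. Under (F), more precisely,*
$$a_j^\pm-a_j'^{\,\pm}=-2\tau G_{ji}+\tilde O(\delta/\sigma+\rho\nu).\tag{11}$$

*Proof.* Suppose $\hat z_j>0$. For every $a\ge-\hat z_j$, adding $ad_j$ to $x$ and $a$ to $\hat z_j$ preserves the residual and the optimality conditions. The negative case is symmetric. By uniqueness, $\hat z_j$ has the form (10).

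The points with $\zeta_j=\pm2\tau$ lie in $\mathcal T_3$. Evaluating (8) there gives $a_j^\pm=(\pm\lambda+f_j^\pm)/\sigma$, where $f_j^\pm$ are the two values of $f_j$. It remains to compare $f_j$ with $f_j'$ at these points.

Under (T), equations (8) give $\|e-e'\|_\infty\le t\lambda+\tilde O(\rho)\|e-e'\|_\infty$. Hence $\|e-e'\|_\infty\le2t\lambda$ and $|f_j-f_j'|\lesssim t\lambda\rho$.

Under (F), let $v$ be $e-e'$ with $2\lambda$ added to its $i$-th entry. By (8), $|v_l|\le|f_l-f_l'|$ for every $l$, and
$$f_l-f_l'=2z_i^*\langle d_l,h_i\rangle-2\lambda G_{li}\mathbf 1_{l\ne i}+\sum_{n\ne l}G_{ln}v_n .$$
Since $v$ has $\tilde O(k)$ non-zero entries, $\|v\|_\infty\le\tilde O(\lambda\nu)+\tilde O(\rho)\|v\|_\infty$. So $\|v\|_\infty\lesssim\lambda\nu$. Substituting this with $l=j$ gives (11). ∎

**Lemma A.7 (Support changes).** *Fix $z^*$, $l\notin S$, and a set $J$ of at most two indices outside $S\cup\{l\}$. Under either perturbation,*
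$$\mathbb P(\xi\in\mathcal T_2,\ \omega_l\ne\omega_l',\ J\subset C)\lesssim t\,q^{1+|J|}.$$

*Proof.* On this event, $\Omega_l$ holds and each $j\in J$ satisfies
$$|\langle d_j,P_l^\perp\xi\rangle|=|\zeta_j-G_{jl}\zeta_l|\in[\tau-2/\tau,\,3L].$$
These conditions depend only on $P_l^\perp\xi$, and have probability $O(q^{|J|})$ by Lemma A.2. Given $P_l^\perp\xi$, Lemma A.6 confines $\zeta_l$ to two intervals of length $\tilde O(t)$, within $\tilde O(\rho)$ of $\pm\tau$. They have probability $\tilde O(tq)$. ∎

**Proof of Theorem 4.1.** Fix $z^*$ with $z_i^*>0$, apply (F), and put $\Delta=q(\delta+\lambda\rho\nu)$. Let $\Psi(a)=\mathbb E(\zeta_j-a)_+$, whose derivative is $-\bar\Phi$. On $\Omega_j$, (10) gives
$$\mathbb E[\hat z_j\mid P_j^\perp\xi]=\sigma\Psi(a_j^+)-\sigma\Psi(-a_j^-),\qquad \mathbb E[\omega_j\mid P_j^\perp\xi]=\bar\Phi(a_j^+)-\bar\Phi(-a_j^-).$$
Apply the mean value theorem, (11) and Lemma A.2(a). Replacing $\mathbf 1_{\Omega_j}$ by $\chi$ has negligible cost, so
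$$\mathbb E[\chi(e_j-e_j')]=2\lambda qG_{ji}+\tilde O(\Delta),\qquad \lambda\,\mathbb E[\chi(\omega_j-\omega_j')]=4\lambda\tau\phi(\tau)G_{ji}+\tilde O(\Delta).\tag{12}$$

We next show that, on $\mathcal T_2$,
$$|b_j-b_j'-\lambda(\omega_j-\omega_j')|\lesssim\lambda\rho\,\mathbf 1_{\omega_j\ne\omega_j'}+\mathbf 1_{j\in C}\Big(\delta+\lambda\nu\sum_{l\ne j,\ l\notin S}\mathbf 1_{\omega_l\ne\omega_l'}\Big).\tag{13}$$

- If $\omega_j=\omega_j'=0$, the left side vanishes.
- If $\omega_j\ne\omega_j'$, then $|\zeta_j|=\tau+\tilde O(\rho)$. One sign is zero and the other is $\operatorname{sign}\zeta_j$, so (9) gives the bound.
- Otherwise $j\in A\cap A'$. The vector $G(b-b')$ has entries $\langle d_l,w-w'\rangle=O(\delta)$ on $A\cap A'$, and entries $\tilde O(\lambda)$ on $A\triangle A'$. Multiply it by $M_{A\cup A'}$ and use Lemma A.1.

By Lemma A.7, the right side of (13), weighted by $\chi$, has expectation
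$$\tilde O(\lambda\rho\nu q+q\delta+\lambda\nu^2pq^2)=\tilde O(\Delta).$$
So the second estimate in (12) also holds for $\mathbb E[\chi(b_j-b_j')]$.

Finally, for $u\in\{e,b\}$, symmetry of the code gives
$$\mathbb E[\chi u_jz_i^*\mid S]=\tfrac12\,\mathbb E[\chi z_i^*(u_j-u_j')\mid S,\ z_i^*>0].$$
Since $\rho\nu=k/p$, the theorem follows. ∎

### A.4 Backward pass proof details

On $\mathcal T_2$, we have $r=w-De$ and $P_A^\perp r=w-Db$. By Lemma 3.1 and (7), the per-sample gradients are
$$\Gamma^{\rm lasso}=-(w-De)(z^*+e)^{\mathsf T},\qquad \Gamma^{\rm ls}=-(w-Db)(z^*+b)^{\mathsf T}-Dcc^{\mathsf T}.\tag{14}$$
A superscript $o$ denotes the same expressions evaluated on the true signed support, that is, at
$$b^o=M_SD^{\mathsf T}w,\qquad c^o=\lambda M_S\omega^*,\qquad e^o=b^o-c^o .$$
For $u\in\{b,c,e\}$, we have $D_S^{\mathsf T}D(u-u^o)=0$. Consequently,
$$D(u-u^o)=P_S^\perp D_{S^c}u_{S^c},\qquad \|(u-u^o)_S\|_\infty\lesssim\lambda\nu\,|C\setminus S|.\tag{15}$$
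Fix $i$, and write $X\simeq Y$ if
$$P_i^\perp(X-Y)=\tilde O\big(p^{-\varepsilon}\,\bar s\,(\delta+\lambda q+\lambda^2\theta)\big).$$

**Lemma A.8 (True support).**
$$\mathbb E\Gamma_i^{{\rm ls},o}\simeq\bar s(h_i+2\lambda^2\theta B_i),\qquad \mathbb E[(w-De^o)e_i^o]\simeq2\bar s\lambda^2\theta B_i,$$
$$\mathbb E\Gamma_i^{{\rm lasso},o}\simeq\bar s(h_i+\kappa\lambda\theta B_i)+\tilde O(p^{-\varepsilon}\bar s\lambda\theta).$$

*Proof.* Condition on $S$, and let $H_S$ be $H$ with the columns outside $S$ set to zero. We have $w-Db^o=P_S^\perp w$ and $w-De^o=P_S^\perp w+Dc^o$. The main products are
$$\mathbb E[P_S^\perp wz^{*\mathsf T}]=-P_S^\perp H_S,\qquad \mathbb E[Dc^oz^{*\mathsf T}]=\kappa\lambda DM_S,\qquad \mathbb E[Dc^oc^{o\mathsf T}]=\lambda^2DM_S^2 .$$
The remaining products $P_S^\perp wb^{o\mathsf T}$, $P_S^\perp wc^{o\mathsf T}$ and $Dc^ob^{o\mathsf T}$ have expectations
$$P_S^\perp H_SH_S^{\mathsf T}DM_S,\qquad-\kappa\lambda P_S^\perp H_SM_S,\qquad-\kappa\lambda DM_SH_S^{\mathsf T}DM_S .$$
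These have operator norm $O(\lambda\sqrt s\,\delta)\lesssim\rho'\delta$, and their $i$-th columns vanish unless $i\in S$.

Now average over $S$, using $\mathbb P(i,j\in S)=\bar s\theta$. For $n=1,2$, Lemma A.1 and (6) show that the $i$-th column of $P_i^\perp D\,\mathbb EM_S^n$ is
$$-n\bar s\theta\,(B_i+\tilde O(\rho)).$$
The vector $M_SD^{\mathsf T}h_i$ is supported on $S$ and has entries $O(\delta)$. So (6) gives $P_i^\perp\mathbb E[\mathbf 1_{i\in S}P_Sh_i]=O(\bar s\rho\delta)$. Substituting into (14) proves the lemma. ∎

**Lemma A.9 (Linear effect of false positives).** *Put $q_e=q$ and $q_b=2\tau\phi(\tau)$. For $u\in\{e,b\}$,*
$$\mathbb E[\chi D(u-u^o)z_i^*]\simeq\bar s\kappa\lambda q_uB_i .$$

*Proof.* Given $S\ni i$, Theorem 4.1 and (15) show that the conditional expectation is
$$\kappa\lambda q_uP_S^\perp\sum_{j\notin S}G_{ji}d_j+\tilde O\big(q\sqrt p\,(\delta+\lambda\rho\nu)\big)=\kappa\lambda q_uP_S^\perp B_i+\tilde O\big(\rho(\delta+\lambda q)\big).$$
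Since $B_i\perp d_i$,
$$\mathbb E[\|P_SB_i\|^2\mid i\in S]\le2\theta\|D^{\mathsf T}B_i\|^2=O(\theta)=O(\rho^2).$$
We may therefore replace $P_S^\perp B_i$ by $B_i$. ∎

**Lemma A.10 (Quadratic effect of false positives).** *For $u\in\{e,b,c\}$,*
$$D\,\mathbb E[\chi(uu_i-u^ou_i^o)]\simeq0,\qquad \mathbb E[\chi\,w(u_i-u_i^o)]\simeq0 .$$

*Proof.* For the first claim, it suffices to show that
$$|\mathbb E[\chi(u_ju_i-u_j^ou_i^o)]|\lesssim\lambda^2q\bar k\rho\qquad(j\ne i).\tag{16}$$
Indeed, (6) then gives the bound $\lambda^2q\bar kk\lesssim\rho'\bar s\lambda q$.

By (15), the event $\{i,j\in S\}$ contributes $\tilde O(\bar s^2\lambda^2\nu pq)$, which is within (16). Outside this event, $u_j^ou_i^o=0$. There we compare $u$ with a decoupled version $\tilde u$. Set $\tilde\omega_l=\omega_l^*$ on $S$ and $\tilde\omega_l=\operatorname{sign}(\zeta_l)\mathbf 1_{|\zeta_l|>\tau}$ off $S$, and put
$$\tilde b_l=\sigma\zeta_l|\tilde\omega_l|,\qquad \tilde c_l=\lambda\tilde\omega_l,\qquad \tilde e=\tilde b-\tilde c .$$
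On $\mathcal T_2$, both $u_l$ and $\tilde u_l$ are $\tilde O(\lambda\mathbf 1_{l\in C})$. By (8) and (9),
$$|u_l-\tilde u_l|\lesssim\lambda\rho\,\mathbf 1_{l\in C}+\lambda\,\mathbf 1\{l\notin S,\ \big||\zeta_l|-\tau\big|\lesssim\rho\}.$$
At least one of $i,j$ lies outside $S$. Hence, by Lemma A.2, replacing $u_ju_i$ by $\tilde u_j\tilde u_i$ costs $\tilde O(\lambda^2\rho q\bar k)$.

We then replace $\chi$ by the indicator of $|\zeta_i|,|\zeta_j|\le3L$, at negligible cost. Given $S$, each $\tilde u_l$ is an odd function of $(z_l^*,\zeta_l)$, so the expectation would vanish if $\zeta_i$ and $\zeta_j$ were independent. By Lemma A.2(b), it is $\tilde O(\lambda^2\nu q\bar k)$. This proves (16).

For the second claim, the part $-Hz^*$ of $w$ contributes $\tilde O(s\delta\lambda\bar k)\lesssim\rho'\bar s\delta$. For the noise part, keep $\chi$ fixed and consider, as a function of the threshold,
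$$V=\sigma P_i^\perp\,\mathbb E[\chi\,\xi\,(e_i-e_i^o)].$$
We have $c=-\lambda\partial_\lambda e$ and $c^o=-\lambda\partial_\lambda e^o$, and the difference quotients are bounded, as in the proof of Lemma A.6. So the noise parts for $u=e,c,b$ are $V$, $-\lambda\partial_\lambda V$ and $V-\lambda\partial_\lambda V$, with derivatives from the right. Integration by parts gives
$$V=\sigma^2P_i^\perp D\,\mathbb E[\chi(M_A-M_S)_{\cdot i}]+\sigma P_i^\perp\mathbb E[(e_i-e_i^o)\nabla\chi].$$
The last term and its difference quotients are negligible.

For $j\ne i$, the entry $(M_A-M_S)_{ji}$ is $\tilde O(\nu)$. It vanishes unless $i,j\in C$ and $C\ne S$. Within $\mathcal T_2$, this event has probability $\lesssim q\bar k+\bar s^2pq\lesssim q\bar kk$.

Under (T), the entry $(M_A-M_{A'})_{ji}$ is also $\tilde O(\nu)$. It vanishes unless $i,j\in C$ and $\omega_l\ne\omega_l'$ for some $l\notin S$. Sum Lemma A.7 over $l$, separating the case $l\in\{i,j\}$, and average over $S$. The resulting probability is $\lesssim t(q\bar k+pq\bar k^2)\lesssim tq\bar kk$.

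Applying (6) and letting $t\to0$, we obtain
$$\|V\|+\lambda\|\partial_\lambda V\|\lesssim\sigma^2q\bar kk\le\rho'\bar s\lambda q.\qquad\blacksquare$$

**Proof of Theorem 4.2.** By Lemma A.4, we may insert $\chi$ and use (14). The true-support terms have second moments $p^{O(1)}$, so $\chi$ can be removed from them again. We have
$$\Gamma_i^{\rm lasso}-\Gamma_i^{{\rm lasso},o}=D(e-e^o)z_i^*-w(e_i-e_i^o)+D(ee_i-e^oe_i^o).$$
The corresponding difference for $\Gamma^{\rm ls}$ has $b$ in place of $e$, and the extra term $-D(cc_i-c^oc_i^o)$.

In both cases, $\lambda q+\lambda^2\theta=O(\beta)$. Also $\lambda\theta=O(\beta^{\rm lasso})$. Lemmas A.8–A.10 therefore give
$$P_i^\perp g_i/\bar s=P_i^\perp h_i+\beta B_i+\tilde O\big(p^{-\varepsilon}(\delta+\beta)\big).$$
To finish, use $\langle d_i,h_i\rangle=\|h_i\|^2/2$ and $B_i=B_i^*+O(\lambda)$. ∎

**Proof of Theorem 4.3.** Note that $\beta\lesssim\lambda\bar k=\rho\lambda\nu$, so $\beta=o(\lambda\nu)$. Put $Y=\max_i\|h_i+\beta B_i^*\|$. Then $|\delta-\beta B_{\max}|\le Y$.

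While $\delta\le\lambda\nu$, a step is tangential and has length $O(\delta+\beta)$. Normalization thus changes it by $O((\delta+\beta)^2)$. Theorem 4.2 gives
$$Y_{l+1}\le(1-\eta\bar s)Y_l+2p^{-\varepsilon/2}(\delta_l+\beta)\le\Big(1-\frac1{2K}\Big)Y_l+O(p^{-\varepsilon/2}\beta).$$
By induction, $\delta_l\le\delta_0+O(\beta)<\lambda\nu$ for all $l$, and the first claim follows.

A stationary dictionary with $\delta\le\lambda\nu$ satisfies $Y\le p^{-\varepsilon/2}(\delta+\beta)$, and hence $Y=O(p^{-\varepsilon/2}\beta)$. Any other dictionary has $\delta>\lambda\nu>\beta B_{\max}$. ∎

**Proof of Theorem 4.4.** Equation (5) follows from (3) and $2\tau\phi(\tau)=(1+o(1))\tau^2q$.

At $\tau^2=\tau_c^2+t$, we have $\tau\sim\sqrt{2\ell}$, so
$$2\tau\phi(\tau)=\sqrt{2/\pi}\;\tau\,\theta\sqrt{\pi/(4\ell)}\;e^{-t/2}=(1+o(1))\,\theta e^{-t/2}.$$
Part 1 follows because $\tau\phi(\tau)$ is decreasing, $q=o(\tau\phi(\tau))$ and $\lambda=o(1)$.

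For part 2, (5) gives $R\le(1+o(1))\tau_c^2$ when $\tau\le\tau_c$, and part 1 covers larger $\tau$. At $\tau^2=2\ell-2\log\ell$, we have $q/\theta\to\infty$, so $R\sim2\ell$.

For part 3, $pq=o(1)$ and $2\tau\phi(\tau)=\frac2p\sqrt{\log p/\pi}$. By Lemma A.5, the signed support is exact unless $C\ne S$ or $\xi\notin\mathcal T_2$. These events have probability $O(pq)$. ∎

**Proof of Theorem 4.5.** We have $\beta^{\rm lasso}=\kappa\sigma\tau(\theta+q)$, and $\tau=\tau_c$ attains the claimed value. If $\tau^2\ge2\ell-2\log\ell$, the term $\tau\theta$ gives the lower bound. Otherwise $\tau q\sim2\phi(\tau)\ge\sqrt{2/\pi}\,\theta\ell$, which is of larger order.

Next, $\beta^{\rm ls}=2\sigma\tau^2(\kappa\phi(\tau)+\sigma\theta)$. Put $\Lambda=\log(1/(\sigma\theta))\le(K+1)L$. The admissible choice $\tau^2=2\Lambda+2\log\Lambda$ gives $(4+o(1))\sigma^2\theta\Lambda$. If $\tau^2\ge2\Lambda-2\log\Lambda$, the second term gives the lower bound. Otherwise $\phi(\tau)\ge\sigma\theta\Lambda/\sqrt{2\pi}$, and the first term is of larger order because $\tau\to\infty$. ∎

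### A.5 Denoising targets

**Proof of Theorem 5.1.** Insert $\chi$ by Lemma A.4, and put $v=D^{\mathsf T}Hz^*$. In (7) we now have $u=-Hz^*-De$, so the $i$-th column of the per-sample gradient is
$$Hz^*z_i^*+re_i+P_A^\perp Hz^*e_i+r\,(M_Av)_i-DM_Av\,z_i^* .$$
The first term has expectation $\bar sh_i$. By Lemmas A.8 and A.10, $\mathbb E[\chi re_i]\simeq2\bar s\lambda^2\theta B_i$. The third term contributes $\tilde O(s\delta\lambda\bar k)\lesssim\rho'\bar s\delta$.

For the fourth term, fix a unit vector $n$. Outside a negligible event, $|\langle n,r\rangle|\lesssim\lambda\sqrt k$, and Hoeffding's inequality gives $\|v\|_\infty\lesssim\sqrt s\,\delta$. The term vanishes unless $i\in C$. It therefore contributes $\tilde O(\bar k\lambda\sqrt{ks}\,\delta)\lesssim\rho'\bar s\delta$.

For the last term, Lemma A.1 gives
$$\|P_i^\perp DM_Av\|^2\lesssim\sum_{j\in C\setminus\{i\}}v_j^2+\bar k\,v_i^2 .$$
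Given $(S,\xi)$, the mean of $v_j^2$ is $\sum_{l\in S}\langle d_j,h_l\rangle^2\le s\delta^2$. Average over $(S,\xi)$ given $i\in S$, using $\sum_j\langle d_j,h_l\rangle^2=O(\delta^2)$ and $|\langle d_l,h_l\rangle|\le\delta^2$. The right side then has mean $O(\bar ks\delta^2+s\delta^4)=O(\rho^2\delta^2)$. So this term contributes $\tilde O(\bar s\rho\delta)$.

Altogether,
$$P_i^\perp g_i^{\rm den}/\bar s=h_i+2\lambda^2\theta B_i^*+\tilde O\big(p^{-\varepsilon}(\delta+\beta^{\rm ls})\big).$$
The recursion in the proof of Theorem 4.3 gives the first claim. The second follows from $\beta^{\rm ls}\lesssim\beta^{\rm lasso}$ and $\lambda^2\theta\lesssim p^{-\varepsilon}\beta^{\rm lasso}$. ∎

## B Appendix - future works and limitations

**Range of thresholds.** The floors in Theorem 4.5 are proved over admissible thresholds only. When the encoder selects more than about $\sqrt p$ atoms, Lemma A.1 fails and a different argument is needed. For tight frames, $B_{\max}=0$, and our expansion does not rank the gradients.

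**Limitations.** Like the comparison of Tolooshams & Ba (2022), ours is at infinite depth and sample size. Our convergence statement is local, although the lower bound on stationary points is global. Their noisy experiment, which favours $g^{\rm ls}$, has $p=100$ and positive amplitudes. It lies outside the symmetric code model of their theory and ours, and our results make no prediction about it.
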